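\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Finite noncolliding Brownian and squared Bessel systems are Pfaffian processes exactly when they start from a bordered Pfaffian}
\author{Claude}
\date{Autonomous unpublished manuscript}
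\maketitle

\begin{abstract}
With a finite number $N$ of particles, the noncolliding Brownian motion and the noncolliding squared Bessel process of index $\nu>-1$ are known to be Pfaffian processes if they start from ensembles with orthogonal symmetry. We determine all initial distributions for which they are Pfaffian, with no assumption on densities, moments or multiple points, and we give the correlation kernel. For a distribution with a density, the condition is that the density be the Vandermonde determinant times a bordered Pfaffian. The condition is forced as soon as the joint correlation functions at two times, on two sets of positive measure, are Pfaffians of some kernel. For $N\ge3$ it is not enough that the configuration be Pfaffian at every single time. As an application, for $N\ge3$, an initial density with an arbitrary one-body weight and pair factor $|u|^\beta e^{-v(u)}$, with $v$ even and real analytic on $\R$, gives a Pfaffian process if and only if the pair factor is proportional to $|u|$, $u^2$, $u\sinh au$ or $u\tanh au$.
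\end{abstract}

\section{Introduction}

Let $N<\infty$ independent copies of a one-dimensional diffusion be conditioned to stay apart forever. We treat two cases together. One is the \emph{noncolliding Brownian motion} (BM) on $\Lambda=\R$, that is, the eigenvalue process of Hermitian matrix BM \cite{Dys62}. The other is the \emph{noncolliding squared Bessel process} (BESQ$^{(\nu)}$), $\nu>-1$, on $\Lambda=[0,\infty)$, with reflection at the origin if $\nu<0$ \cite{KO01,KT11}. The one-particle transition densities are, respectively,
\[
p(t,y|x)=\frac{e^{-(x-y)^2/2t}}{\sqrt{2\pi t}},\qquad
p(t,y|x)=\frac{y^\nu e^{-(x+y)/2t}}{(2t)^{\nu+1}}\sum_{n\ge0}\frac{(xy/4t^2)^n}{n!\,\Gamma(n+\nu+1)} .
\]
Put $h(\x)=\prod_{j<k}(x_k-x_j)$ and $\W_N=\{\x\in\Lambda^N:x_1<\dots<x_N\}$. The configuration $\Xi(t)$ is a Markov process with transition density
\begin{equation}\label{KM}
h(\y)\det[p(t,y_k|x_j)]/h(\x),\qquad \y\in\W_N ,
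\end{equation}
extended by continuity to starting configurations $\xi=\sum_j\delta_{x_j}$ with multiple points. An \emph{initial distribution} is any Borel probability measure $\mu$ on the $N$-point configurations in $\Lambda$. We denote the average over $\xi\sim\mu$ by $\E_\mu$.

Let $\Lambda^\circ$ be the interior of $\Lambda$, and let $\rho^\mu(z_1,\dots,z_n)$ be the multitime correlation function at the points $z_j=(t_j,x_j)\in(0,\infty)\times\Lambda^\circ$. We call the process \emph{Pfaffian on} a subset of $(0,\infty)\times\Lambda^\circ$ if there is a complex $2\times2$ matrix kernel with $\A(z',z)=-\A(z,z')^T$ such that
\begin{equation}\label{pfdef}
\rho^\mu(z_1,\dots,z_n)=\Pf\,[\A(z_j,z_k)]_{1\le j,k\le n}
\end{equation}
on that subset, for all $n$, all times $t_j$ (equal or not) and almost all $(x_1,\dots,x_n)$. No regularity of $\A$ is required. If the subset is all of $(0,\infty)\times\Lambda^\circ$, we speak of a \emph{Pfaffian process}. The word \emph{determinantal} is used in the same way when the right side is $\det[\K(z_j,z_k)]$. This is the special case $\A_{11}=\A_{22}=0$.

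Katori and Tanemura \cite{KT10,KT11} showed that every nonrandom starting configuration gives a determinantal process. Katori \cite{Kat12} proved that the initial densities proportional to
\begin{equation}\label{oe}
|h(\x)|\prod_j e^{-x_j^2/2\sigma^2}\quad\text{(BM)},\qquad
|h(\x)|\prod_j x_j^ae^{-x_j/2\sigma^2},\ \ -1<a\le\nu\quad\text{(BESQ$^{(\nu)}$)}
\end{equation}
give Pfaffian processes, and wrote down the kernels for even $N$. These results belong to the study of transitions between symmetry classes \cite{PM83,MP83,FNH99}. General sufficient conditions come from the Pfaffian Eynard--Mehta theorem of Borodin and Rains \cite[Theorem 1.9]{BR05}; see also \cite{Rai00,Nag07}. At a single time, bordered Pfaffians were treated by Kieburg \cite{Kie12}, and initial polynomial ensembles by Claeys, Kuijlaars and Wang \cite{CKW15}. Recent work on infinitely many particles includes \cite{AL26}.

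All of these works construct kernels. We know of no published necessary condition on $\mu$. To obtain one, every possible kernel has to be excluded, although a Pfaffian kernel is far from unique. For a particular discrete model, Gavrilova and Petrov \cite{GP23} excluded determinantal kernels by means of an identity among principal minors. We use instead a structural lemma on Pfaffian kernels with a fixed number of particles.

Our main result, Theorem \ref{main}, is a necessary and sufficient condition on an arbitrary $\mu$. If $\mu$ has a density, it says that the process is Pfaffian if and only if this density is
\begin{equation}\label{dens}
h(\x)\,\Pf\begin{pmatrix}[\epsilon(x_j,x_k)]_{N\times N}&[\ell_a(x_j)]_{N\times r}\\-[\ell_a(x_j)]^T&0\end{pmatrix}\quad\text{a.e. on }\W_N ,
\end{equation}
where $0\le r\le N$, $N-r$ is even, the $\ell_a$ are measurable, and $\epsilon$ is measurable and antisymmetric. It is determinantal if and only if one can take $r=N$. Apart from its generality, sufficiency is in the line of \cite{BR05,Nag07,Kie12}. The new part is necessity, for which two times are enough. Theorem \ref{pair} applies the criterion to pair interactions, and Theorem \ref{one} shows that for $N\ge3$ one-time distributions are not enough.

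Section 2 contains the definitions and the statements. The proofs are in Section 3.

\section{Preliminaries and Main Results}

Let $\cP$ be the span of $e_j(u)=u^{j-1}$, $1\le j\le N$. Let $\cS$ be the space of restrictions to $\Lambda$ of complex Schwartz functions, with the seminorms $\sup_\Lambda|u^a\vp^{(b)}(u)|$, and put $\cD=\cP\oplus\cS$. For $\vp\in\cD$, let $\sum_{j=1}^Nc_j^\xi(\vp)e_j$ be the polynomial that interpolates $\vp$ at the points of $\xi$, counted with multiplicity.

For $\vp\in\cS$, the coefficients $c^\xi_j(\vp)$ are bounded uniformly in $\xi$ by a continuous seminorm of $\vp$. Indeed, by Newton's formula they are sums of terms $\pm\vp[x_1,\dots,x_k]\prod_{i\in J}x_i$, where the brackets denote divided differences and $J\subsetneq\{1,\dots,k\}$. These terms are bounded by induction on $|J|$, using $|\vp[x_1,\dots,x_k]|\le\sup_\Lambda|\vp^{(k-1)}|$ and
\[
x_i\,\vp[x_1,\dots,x_k]=(u\vp)[x_1,\dots,x_k]-\vp[x_1,\dots,\widehat{x_i},\dots,x_k].
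\]
Hence every $\mu$ defines a continuous alternating $N$-linear form on $\cD$,
\begin{equation}\label{Psi}
\Psi_\mu(\vp_1,\dots,\vp_N)=\E_\mu\det[c_j^\xi(\vp_k)]=\E_\mu\,\frac{\det[\vp_k(x_j)]}{h(\x)},
\end{equation}
and $\Psi_\mu(e_1,\dots,e_N)=1$.

For $z=(t,y)$ put $p_z=p(t,y|\cdot)\in\cS$. Let $m_j(t,y)$ be the monic polynomial in $y$ with $\int p(t,y|x)m_j(t,y)dy=x^{j-1}$. In terms of Hermite and Laguerre polynomials,
\[
m_{j+1}(t,y)=(t/2)^{j/2}H_j(y/\sqrt{2t})\quad\text{or}\quad(-2t)^jj!\,L_j^\nu(y/2t).
\]
The correlation kernel for a fixed $\xi$ \cite{KT10,KT11} can be written as
\begin{equation}\label{Kxi}
\K^\xi(s,x;t,y)=\sum_{j=1}^Nc_j^\xi(p_{s,x})\,m_j(t,y)-\mathbf 1(s>t)\,p(s-t,x|y).
\end{equation}
This is the Eynard--Mehta formula \cite{EM98,BR05} for \eqref{KM}, because the Gram matrix $\int c^\xi_j(p_{t,y})m_k(t,y)dy=c_j^\xi(e_k)$ is the identity. Thus
\begin{equation}\label{avg}
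\rho^\mu(z_1,\dots,z_n)=\E_\mu\det[\K^\xi(z_j,z_k)].
\end{equation}

We say that an alternating $N$-form $\Psi$ on a complex vector space is \emph{of Pfaffian type} if
\begin{equation}\label{type}
\Psi(\vp_1,\dots,\vp_N)=\Pf\begin{pmatrix}[\epsilon(\vp_j,\vp_k)]&[\ell_a(\vp_j)]\\-[\ell_a(\vp_j)]^T&0\end{pmatrix}
\end{equation}
for an alternating bilinear form $\epsilon$ and linear forms $\ell_1,\dots,\ell_r$, where $0\le r\le N$ and $N-r$ is even. Up to a constant this is $\ell_1\wedge\dots\wedge\ell_r\wedge\epsilon^{\wedge(N-r)/2}$, a homogeneous component of a pure spinor. The form is \emph{decomposable} if one can take $r=N$. A Pfaffian of odd order is $0$, and the empty Pfaffian is $1$. Submatrices are written $G_{I,J}$, and $G_I=G_{I,I}$.

The proof of necessity rests on the following lemma. Its two alternatives are the shapes of the familiar kernels for $\beta=4$ and $\beta=1$.

\begin{lem}\label{key}
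Let $\F$ be a field of characteristic zero and $X$ a finite set with $|X|\ge N\ge2$. Put $V_x=\F^2$ and $V_U=\bigoplus_{x\in U}V_x$. Let $A$ be an alternating bilinear form on $V_X$ which is nondegenerate on $V_U$ whenever $|U|=N$ and degenerate on $V_U$ whenever $|U|>N$. Let $\overline V$ be the quotient of $V_X$ by the radical of $A$. Then at least one of the following holds.
\begin{itemize}
\item[\rm(a)] $\dim\overline V=2N$.
\item[\rm(b)] There are nonzero $b_x\in V_x$, $x\in X$, whose images in $\overline V$ span a space of dimension $N$.
\end{itemize}
If every $2\times2$ block of $A$ has zero diagonal entries, then {\rm(a)} holds.
\end{lem}

Each of the theorems below holds for the noncolliding BM and for the noncolliding BESQ$^{(\nu)}$ with any $\nu>-1$.

\begin{thm}\label{main}
For every $N\ge1$ and every initial distribution $\mu$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] The process is Pfaffian.
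\item[\rm(ii)] It is Pfaffian on $(\{s\}\times E_1)\cup(\{t\}\times E_2)$ for some $0<s<t$ and some sets $E_1,E_2\subset\Lambda^\circ$ of positive Lebesgue measure.
\item[\rm(iii)] $\Psi_\mu$ is of Pfaffian type.
\item[\rm(iv)] There are a skew-symmetric $N\times N$ matrix $\alpha$ and an alternating bilinear form $\gamma$ on $\cD$ such that the centered coefficients $\tilde c_i^\xi=c_i^\xi-\E_\mu c_i^\xi$ satisfy
\[
\E_\mu\det[\tilde c^\xi_i(\vp_k)]_{i\in I,\,1\le k\le|I|}=\Pf\alpha_I\,\Pf[\gamma(\vp_j,\vp_k)]
\]
for all $I\subset\{1,\dots,N\}$ and all $\vp_k\in\cD$.
\end{itemize}
If $\mu$ has a density, they are also equivalent to
\begin{itemize}
\item[\rm(v)] The density is of the form \eqref{dens}.
\end{itemize}
When they hold, a correlation kernel is
\begin{equation}\label{kernel}
\A(z,z')=\begin{pmatrix}\gamma(p_z,p_{z'})&\E_\mu\K^\xi(z,z')\\[1mm]-\E_\mu\K^\xi(z',z)&-\sum_{j,k}\alpha_{jk}m_j(z)m_k(z')\end{pmatrix}.
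\end{equation}
The equivalences also hold with ``determinantal'' in {\rm(i)} and {\rm(ii)}, $r=N$ in {\rm(iii)} and {\rm(v)}, and $\alpha=0$ in {\rm(iv)}.
\end{thm}

The entries of \eqref{kernel} are explicit in terms of \eqref{type}. Let $Q$ be the matrix in \eqref{type} for $\vp_j=e_j$, so that $\Pf Q=1$. Let $q(\vp)$ be the row vector with entries $\epsilon(\vp,e_1),\dots,\epsilon(\vp,e_N)$, $\ell_1(\vp),\dots,\ell_r(\vp)$. The proof shows that $\E_\mu c^\xi_j(\vp)=(q(\vp)Q^{-1})_j$ and that one may take
\begin{equation}\label{explicit}
\alpha_{jk}=-(Q^{-1})_{jk},\qquad\gamma(\vp,\chi)=\epsilon(\vp,\chi)+q(\vp)Q^{-1}q(\chi)^T .
\end{equation}
For a probability density $|h(\x)|\prod_jw(x_j)$, de Bruijn's formula \cite{deB55} gives \eqref{type} with
\[
\epsilon(\vp,\chi)=\iint\sgn(y-x)\vp(x)\chi(y)w(x)w(y)\,dx\,dy ,
\]
with no border for even $N$ and with $\ell_1(\vp)=\int\vp w$ for odd $N$. So \eqref{kernel} covers \eqref{oe} for both parities of $N$ and for all $a>-1$.

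\begin{thm}\label{pair}
Let $N\ge3$, and let $\mu$ have a density proportional to
\[
\prod_jw(x_j)\prod_{j<k}\phi(x_k-x_j),\qquad\phi(u)=|u|^\beta e^{-v(u)},
\]
where $w\ge0$ is measurable, $\beta\in\R$, and $v:\R\to\R$ is even and real analytic. The process is Pfaffian if and only if $\phi$ is proportional to one of
\[
|u|,\qquad u\tanh au,\qquad u^2,\qquad u\sinh au\qquad(a>0).
\]
It is determinantal exactly in the last two cases.
\end{thm}

For $N\ge3$ this rules out i.i.d.\ starting points with a density. It also rules out all $\beta=4$ ensembles, although these are Pfaffian at time $0$. The symplectic--unitary transition of \cite{MP83} is a different process, since there every initial point is doubled. That singular distribution satisfies (iii) with $\epsilon(\vp,\chi)\propto\int(\vp\chi'-\vp'\chi)w$.

\begin{thm}\label{one}
For every $N\ge3$ there is an initial distribution with a density such that the process is Pfaffian on $\{t\}\times\Lambda^\circ$ for every $t>0$, but is not a Pfaffian process.
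\end{thm}

\section{Proofs of Theorems}

\subsection{Proof of Lemma \ref{key}}

Let $\cR_U$ be the radical of the restriction of $A$ to $V_U$. For $|S|=N$, let $A^S$ be the Schur complement of the block $V_S$. It is an alternating form on $V_{X\setminus S}$, with $2\times2$ blocks $A^S_{xy}$. For $U\supset S$, forgetting the components in $S$ identifies $\cR_U$ with the radical of $A^S$ restricted to $V_{U\setminus S}$. In particular, for $|U|\ge N$,
\begin{equation}\label{supp}
\text{a nonzero vector of $\cR_U$ has nonzero components at $N+1$ or more points.}
\end{equation}

The hypothesis for sets of size $N+1$ and $N+2$ gives $A^S_{xx}=0$ and $\det A^S_{xy}=0$. So we can write $A^S_{xy}=\pm\eta_{xy}\otimes\eta_{yx}$, where $\eta_{xy}$ is a linear form on $V_x$. Call a set $U=S\cup\{x,y\}$ of size $N+2$ \emph{active} if $A^S_{xy}\ne0$. This means that $\dim\cR_U$ is $2$ rather than $4$, so it does not depend on the choice of $x,y\in U$. For active $U$, the projection of $\cR_U$ to each $V_x$ is a line $L_x$, and $\cR_U\to L_x\oplus L_y$ is an isomorphism for all $x\neq y$. Let $r_y$ span the vectors of $\cR_U$ with zero component at $y$. Any two of the $r_y$ form a basis of $\cR_U$.

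If there is no active set, then $A^S=0$ and (a) holds. This is the case when the blocks have zero diagonal entries. Indeed, $\cR_U$ is then the direct sum of the left and right kernels of a square matrix. For active $U$ it would contain a nonzero vector using only first coordinates and one using only second coordinates. By \eqref{supp} both would be nonzero at some common point $x$, whereas $L_x$ is a line.

From now on assume that an active set exists. We claim that
\begin{equation}\label{claim}
\cR_U\subset\cR_X\quad\text{for every active }U .
\end{equation}
Otherwise $\cR_U\not\subset\cR_W$ for some $W=U\cup\{z\}$, and at most one $r_y$ lies in $\cR_W$. As $|U|\ge4$, there are distinct $x,x',y\in U$ with $r_x,r_{x'},r_y\notin\cR_W$. Take $S=U\setminus\{x,y\}$. The vector $r_y$ corresponds to a generator of $L_x=\ker\eta_{xy}$. Hence $r_y\notin\cR_W$ implies $A^S_{xz}\ne0$ and $\eta_{xy}\wedge\eta_{xz}\ne0$. In the same way $\eta_{yx}\wedge\eta_{yz}\ne0$. The Pfaffian of $A^S$ on $V_{\{x,y,z\}}$ is
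\[
\pm(\eta_{xy}\wedge\eta_{xz})(\eta_{yx}\wedge\eta_{yz})(\eta_{zx}\wedge\eta_{zy}),
\]
and it vanishes by hypothesis. So $\eta_{zx}$ and $\eta_{zy}$ have a common nonzero null vector. This yields a nonzero $g\in\cR_W$ vanishing at $x$ and $y$. Likewise there is a nonzero $g'\in\cR_W$ vanishing at $x'$ and $y$. By \eqref{supp}, $g$ and $g'$ are independent. Both lie in $\cR_{W\setminus\{y\}}$, and $W\setminus\{y\}$ is active because $A^S_{xz}\neq0$. Their components at $z$ are therefore proportional, and some combination of them is a nonzero vector of $\cR_W$ supported in $U\setminus\{y\}$. It must be a multiple of $r_y$, a contradiction. This proves \eqref{claim}.

Let bars denote images in $\overline V$. For $|S|=N$ and $z\notin S$ we have
\begin{equation}\label{meet}
\overline V_z\cap\overline V_S\ne0 .
\end{equation}
Since $V_z$ and $V_S$ embed in $\overline V$, it suffices to find a nonzero vector of $\cR_X$ supported in $S\cup\{z\}$. If $A^S_{zy}\ne0$ for some $y$, take the vector $r_y$ of the active set $S\cup\{z,y\}$. If not, $V_z$ lies in the radical of $A^S$, which again gives such a vector.

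Now fix an active $U$. By \eqref{claim}, $\overline V_U=V_U/\cR_U$. The subspace $B=(\bigoplus_{x\in U}L_x)/\cR_U$ has dimension $N$, and
\[
\overline V_U/B=\bigoplus_{x\in U}V_x/L_x\cong\F^{N+2}.
\]
Let $z\notin U$. The image of $\overline V_z\cap\overline V_U$ in $\F^{N+2}$ has dimension at most $2$, so the projection to some two coordinates $x,y$ is injective on it. A nonzero vector in \eqref{meet} with $S=U\setminus\{x,y\}$ has these two coordinates equal to zero, and hence lies in $B$. So every $\overline V_z$, $z\in X$, meets $B$ nontrivially, which gives (b). \qed

\subsection{Forms of Pfaffian type}

The class \eqref{type} does not grow if we allow a constant factor, any number of borders, and a constant skew-symmetric matrix in place of the zero corner. To see this, bring the corner to the form $C\oplus0$ with $C$ invertible by a congruence, and take the Schur complement of $C$. Consequently the class is stable under pullback by linear maps and under fixing some of the arguments. Note also that a nonzero $3$-form $\Psi$ of Pfaffian type has a \emph{linear factor}: $\ell\wedge\Psi=0$ for $\ell=\ell_1\ne0$.

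For $n\times n$ matrices $B,D,G$ with $B$ and $D$ skew-symmetric,
\begin{equation}\label{block}
\Pf\left[\begin{pmatrix}B_{jk}&G_{jk}\\-G_{kj}&-D_{jk}\end{pmatrix}\right]_{1\le j,k\le n}
=\sum_{|I|=|J|}(-1)^{\Sigma I+\Sigma J}\Pf B_I\,\Pf D_J\,\det G_{I^c,J^c},
\end{equation}
where $\Sigma I$ is the sum of the elements of $I$. This follows by sorting the perfect matchings according to the first indices $I$ and the second indices $J$ that are matched among themselves. We also use the minor summation formula and Jacobi's formula for Pfaffians (see \cite{IW06}):
\begin{equation}\label{classic}
\sum_L\Pf\alpha_L\det m_{L,J}=\Pf(m^T\alpha m)_J,\qquad
\sgn(I,I^c)\Pf Q_{I^c}=\Pf Q\,\Pf(-Q^{-1})_I .
\end{equation}

Let $\Psi$ be an alternating $N$-form on a space $W$, and let $e_1,\dots,e_N$ be any vectors with $\Psi(e_1,\dots,e_N)=1$. For $I=\{i_1<\dots<i_n\}$, define $\Psi_I(\vp_1,\dots,\vp_n)$ by substituting $\vp_k$ for $e_{i_k}$ in $\Psi(e_1,\dots,e_N)$. Put $\theta_j=\Psi_{\{j\}}$ and $\tilde\vp=\vp-\sum_j\theta_j(\vp)e_j$. The ``only if'' part of the next lemma is a version of the particle--hole expansion of number-projected BCS states \cite{DPE16}.

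\begin{lem}\label{wick}
$\Psi$ is of Pfaffian type if and only if there are a skew-symmetric matrix $\alpha$ and an alternating bilinear form $\gamma$ such that, for all $I$ and all $\vp_k$,
\begin{equation}\label{rule}
\Psi_I(\tilde\vp_1,\dots,\tilde\vp_n)=\Pf\alpha_I\,\Pf[\gamma(\vp_j,\vp_k)].
\end{equation}
It is decomposable if and only if \eqref{rule} holds with $\alpha=0$.
\end{lem}

\begin{proof}
Assume \eqref{type}. Adjoin vectors $e_{N+1},\dots,e_{N+r}$ to $W$, and extend $\epsilon$ by $\epsilon(\vp,e_{N+a})=\ell_a(\vp)$ and $\epsilon(e_{N+a},e_{N+b})=0$. Then $\Psi(\vp_1,\dots,\vp_N)$ is the Pfaffian of the Gram matrix of $\vp_1,\dots,\vp_N,e_{N+1},\dots,e_{N+r}$. With $Q$ and $q$ as in Section 2, the vector $\vp^\perp=\vp-\sum_{a\le N+r}(q(\vp)Q^{-1})_ae_a$ is $\epsilon$-orthogonal to all $e_a$. Hence $\theta_j(\vp)=(q(\vp)Q^{-1})_j$, and $\tilde\vp-\vp^\perp$ is a combination of the adjoined vectors. The left side of \eqref{rule} is therefore $\Pf[\epsilon(\vp_j^\perp,\vp_k^\perp)]\sgn(I,I^c)\Pf Q_{I^c}$. By \eqref{classic}, the rule \eqref{rule} holds with \eqref{explicit}.

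Conversely, multilinearity gives
\[
\Psi(\vp_1,\dots,\vp_N)=\sum_{|I|=|J|}(-1)^{\Sigma I+\Sigma J}\,\Psi_J\big((\tilde\vp_i)_{i\in I}\big)\det[\theta_k(\vp_j)]_{j\notin I,\,k\notin J}.
\]
Under \eqref{rule} this is \eqref{block} with $B_{jk}=\gamma(\vp_j,\vp_k)$, $G_{jk}=\theta_k(\vp_j)$ and $D=\alpha$, which is a bordered Pfaffian with constant corner. If $\alpha=0$, it is $\det[\theta_k(\vp_j)]$. Finally, a decomposable $\Psi$ equals $\det[\theta_k(\vp_j)]$, and $\theta_k(\tilde\vp)=0$.
\end{proof}

The unknowns $\alpha$ and $\gamma$ can be eliminated. Put $\Gamma(i,j;\vp,\chi)=\Psi_{\{i,j\}}(\tilde\vp,\tilde\chi)$ for $i<j$. For $n=2$, the rule \eqref{rule} says that the matrix $\Gamma$, with rows $(i,j)$ and columns $(\vp,\chi)$, has vanishing $2\times2$ minors. For other $n$, its right side is a universal polynomial in the products $\alpha_{ij}\gamma(\vp,\chi)=\Gamma(i,j;\vp,\chi)$. It suffices to check \eqref{rule} on a spanning set. After clearing denominators we obtain finitely many polynomial identities in the values of $\Psi$ on $e_1,\dots,e_N$ and $N+4$ further vectors, which we call the \emph{test identities}. For any fixed $e_1,\dots,e_N$ with $\Psi(e_1,\dots,e_N)\ne0$, the form is of Pfaffian type exactly when they hold for all further vectors from a spanning set.

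It follows that Pfaffian type is preserved under pointwise limits and can be checked on finite-dimensional subspaces. The same is true of decomposability. Below, an antisymmetric function on $X^N$ with $X$ finite is regarded as a form on $\C^X$.

\begin{lem}\label{density}
Let $\mu$ have the density $h\psi$ on $\W_N$, with $\psi$ antisymmetric on $\Lambda^N$. The following are equivalent: {\rm(1)} $\Psi_\mu$ is of Pfaffian type; {\rm(2)} the restriction $\psi|_X$ is of Pfaffian type for almost every $X\in\Lambda^{2N+4}$; {\rm(3)} the density is of the form \eqref{dens}. The same holds for decomposable forms, with $r=N$ in {\rm(3)}.
\end{lem}

\begin{proof}
(1)$\Rightarrow$(2). For almost every $X$, all $N$-tuples of distinct points of $X$ are Lebesgue points of $\psi$. Pull back $\Psi_\mu$ by the map that sends $x\in X$ to a mollifier of width $\delta$ centered at $x$. These pullbacks converge to $\psi|_X$ as $\delta\to0$.

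(2)$\Rightarrow$(3). By Fubini's theorem we can fix $N$ base points at which $\psi\neq0$ such that the test identities hold for almost all further points. Normalize this value of $\psi$ to $1$. If $\Gamma=0$ a.e., take $\alpha=0$ and $\gamma=0$. Otherwise fix $i,j$ and a pair $(x,y)$ outside the exceptional null set with $\Gamma(i,j;x,y)\ne0$. Take $\alpha=\Gamma(\cdot,\cdot;x,y)$ and $\gamma=\Gamma(i,j;\cdot,\cdot)/\Gamma(i,j;x,y)$. Then \eqref{rule} holds a.e., and the proof of Lemma \ref{wick} gives \eqref{dens} with measurable entries.

(3)$\Rightarrow$(1). Let $x_1,x_2,\dots$ be independent with a positive density $\pi$ on $\Lambda$. Almost surely the forms
\[
\frac{(n-N)!}{n!}\sum_{i_1<\dots<i_N\le n}\psi(x_{i_1},\dots,x_{i_N})\det[\vp_k(x_{i_j})/\pi(x_{i_j})]
\]
are of Pfaffian type, being multiples of pullbacks of $\psi|_{\{x_1,\dots,x_n\}}$. The summand is integrable because $\det[c^\xi_j(\vp_k)]$ is bounded. By the strong law for $U$-statistics with integrable kernel \cite[Section 5.4]{Ser80}, these forms converge almost surely to $\Psi_\mu$ on any given finite-dimensional subspace of $\cD$.

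The same three arguments apply to decomposable forms.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

For $\Psi=\Psi_\mu$ and the monomials $e_j$ we have $\Psi_I(\vp_1,\dots,\vp_n)=\E_\mu\det[c_i^\xi(\vp_k)]_{i\in I}$ and $c_i^\xi(\tilde\vp)=\tilde c_i^\xi(\vp)$. So (iii)$\Leftrightarrow$(iv) is Lemma \ref{wick}, and (iii)$\Leftrightarrow$(v) is Lemma \ref{density}.

Assume (iv), and write $\K^\xi(z_j,z_k)=G_{jk}+U_{jk}$, where $G$ is the mean and $U_{jk}=\sum_l\tilde c_l^\xi(p_{z_j})m_l(z_k)$. The Cauchy--Binet formula and \eqref{classic} give $\E_\mu\det U_{I,J}=\Pf B_I\Pf D_J$, where $B_{jk}=\gamma(p_{z_j},p_{z_k})$ and $D_{jk}=\sum_{a,b}\alpha_{ab}m_a(z_j)m_b(z_k)$. Expanding $\det(G+U)$ in \eqref{avg} in the minors of $U$ and using \eqref{block}, we obtain (i) with the kernel \eqref{kernel}. If $\alpha=0$, we obtain $\rho^\mu=\det G$.

Clearly (i) implies (ii). It remains to prove (ii)$\Rightarrow$(iii), and we may assume $N\ge2$. The idea is to use the particles at time $t$ to multiply the density at time $s$ by an arbitrary determinant, and then to apply Lemma \ref{key} with the entries of this determinant as indeterminates.

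\medskip\noindent\emph{Step 1. Choice of points.}
The law $\mu_s$ of $\Xi(s)$ has the density $h\psi$, where
\[
\psi(x_1,\dots,x_N)=\Psi_\mu(p_{s,x_1},\dots,p_{s,x_N}).
\]
The map $x\mapsto p_{s,x}\in\cS$ extends holomorphically to a neighborhood of $\Lambda^\circ$, so $\psi$ is real analytic. It is not identically zero. For an $(N-2)$-tuple $R$ and four further points, abbreviated $1,2,3,4$, put
\[
\Delta(R;1234)=\psi(R12)\psi(R34)-\psi(R13)\psi(R24)+\psi(R14)\psi(R23).
\]
The equation $\Delta=0$ is the three-term Pl\"ucker relation, which every decomposable form satisfies.

Suppose $\Delta\equiv0$. Let $X$ be a finite set with $\psi(S)\ne0$ for all $N$-subsets $S$, and fix one such subset $S_0$. If $|S\setminus S_0|\ge2$, write $S=R12$ with $1,2\notin S_0$ and take $3,4\in S_0\setminus S$. The relation expresses $\psi(S)$ through sets closer to $S_0$. By induction, $\psi|_X$ equals the decomposable form that has the same values for $|S\setminus S_0|\le1$. So $\Psi_{\mu_s}$ is decomposable by Lemma \ref{density}, and we may go to Step 6.

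Assume now $\Delta\not\equiv0$. Put $n=2N+4$ and $\tau=t-s$. Almost every $(X,Y)\in E_1^n\times E_2^{nN}$ consists of distinct points and has the following properties.
\begin{itemize}
\item[(G1)] The quantities $\psi(S)$, $\Delta(R;1234)$ and $\det[\psi(R,x_i,x'_j)]_{1\le i,j\le4}$ are nonzero whenever their arguments are distinct points of $X$.
\item[(G2)] The square matrix $[p(\tau,y|x)m_k(\tau,y)]$, with rows $(x,k)\in X\times\{1,\dots,N\}$ and columns $y\in Y$, is invertible.
\item[(G3)] Equation \eqref{pfdef} holds for all subsets of $(\{s\}\times X)\cup(\{t\}\times Y)$.
\end{itemize}
For (G1) and (G2) it is enough to see that the analytic functions involved are not identically zero. The determinant in (G1) equals $\Delta^2$ when $x'_j=x_j$. The rows in (G2) are linearly independent functions of $y$. Indeed the $m_k$ are independent polynomials, and for $x<x'$ the ratio $p(\tau,y|x)/p(\tau,y|x')$ decays faster than any power as $y\to\infty$. For BESQ$^{(\nu)}$ this follows from the asymptotics $I_\nu(u)\sim e^u/\sqrt{2\pi u}$ of the modified Bessel function.

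Fix such a pair $(X,Y)$. In Steps 2--5 we show that the kernel cannot be determinantal and that $\psi|_X$ is of Pfaffian type.

\medskip\noindent\emph{Step 2. Elimination of time $t$.}
Let $\rho(S,T)$ be the correlation function of $S\subset X$ at time $s$ and $T\subset Y$ at time $t$. It vanishes for $|S|>N$. For $|S|=N$ the Markov property gives
\[
\rho(S,T)=h(S)\psi(S)\det[\K^S(\tau,y;\tau,y')]_{y,y'\in T}.
\]
Take indeterminates $\lambda_y$, $y\in Y$, and put $\lambda^T=\prod_{y\in T}\lambda_y$. By \eqref{Kxi} and the identity $\det(1+CC')=\det(1+C'C)$,
\begin{align}
\sum_T\lambda^T\rho(S,T)&=h(S)\psi(S)\det\Big[\delta_{jk}+\sum_y\lambda_yc_j^S(p_{\tau,y})m_k(\tau,y)\Big]=\psi(S)\det M_S,\label{tilt}\\
M_{xk}&=x^{k-1}+\sum_y\lambda_y\,p(\tau,y|x)m_k(\tau,y).\notag
\end{align}
Here $M_S$ consists of the rows $x\in S$ of the $n\times N$ matrix $M$. By (G2), $\lambda\mapsto M$ is an invertible affine change of variables. So the $M_{xk}$ are independent indeterminates, and $\C[\lambda]=\C[M]$. Let $\F$ be the fraction field of this ring.

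The kernel $\A$ defines an alternating form $A_0$ on $V_X\oplus V_Y$ over $\F$. Add $\lambda_y^{-1}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ to the diagonal block of each $y\in Y$. The Pfaffian on $V_Y$ becomes $Z/\lambda^Y$, where $Z=\sum_T\lambda^T\rho(\emptyset,T)$ has constant term $1$. Let $A$ be the Schur complement on $V_X$. Expansion in the added blocks gives, for $v_i\in V_X$,
\begin{equation}\label{schur}
Z\,\Pf[A(v_i,v_j)]_{1\le i,j\le2k}=\sum_{T\subset Y}\lambda^T\,\Pf A_0(v_1,\dots,v_{2k},V_T).
\end{equation}
The Pfaffian on the right is that of the Gram matrix of $v_1,\dots,v_{2k}$ and the standard basis of $V_T$. Let $\Omega$ be the $2N$-form \eqref{schur} with $k=N$. Its coefficients in the standard basis lie in $\C[M]$, and it descends to $\overline V$. By (G3) and \eqref{tilt}, its value on the standard basis of $V_S$ is
\begin{equation}\label{Om}
\Omega(V_S)=\psi(S)\det M_S\neq0,\qquad|S|=N .
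\end{equation}
By \eqref{schur}, $A$ is degenerate on $V_U$ for $|U|>N$. So Lemma \ref{key} applies.

\medskip\noindent\emph{Step 3. Alternative {\rm(a)} does not occur.}
Suppose $\dim\overline V=2N$, and fix $R\subset X$ with $|R|=N-2$. The matrix
\[
[\Omega(V_R,V_x,V_{x'})]_{x,x'\notin R}=[\psi(Rxx')\det M_{Rxx'}]
\]
is a Gram matrix for a bilinear form on the six-dimensional space $\bigwedge^2(\overline V/\overline V_R)$. So its rank is at most $6$ for every complex value of $M$. Choose eight points $x_1,\dots,x_4,x'_1,\dots,x_4'$ outside $R$, which is possible as $n\ge N+6$. Let the rows of $M$ in $R$ be the first $N-2$ unit vectors, the rows $x_i$ the $(N-1)$st, and the rows $x_j'$ the $N$th. On these eight points the matrix is $\left(\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right)$ with $C=[\psi(R,x_i,x'_j)]$. It has rank $8$ by (G1), a contradiction.

If $\A$ is determinantal, the blocks of $A$ have zero diagonal entries, and Lemma \ref{key} gives (a). So in the determinantal case we must have $\Delta\equiv0$, and $\Psi_{\mu_s}$ is decomposable.

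\medskip\noindent\emph{Step 4. A polynomial factorization.}
Every $2$-form is of Pfaffian type, so let $N\ge3$. We are in alternative (b). Scale each $b_x$ so that its two coordinates are coprime polynomials, and choose $a_x\in V_x$ with $\det(b_x,a_x)=1$. In $\bigwedge^N\overline V$ we can write
\[
b_{x_1}\wedge\dots\wedge b_{x_N}=f(S)\,\omega,\qquad S=(x_1,\dots,x_N),
\]
with one fixed $\omega\ne0$. Scale $\omega$ so that the $f(S)$ are polynomials without a common factor. They satisfy the Pl\"ucker relations. Put
\[
\Theta=(-1)^{N(N-1)/2}\,\Omega(\omega\wedge\cdot\,),\qquad\Phi(S)=\Theta(a_{x_1},\dots,a_{x_N}).
\]
Then \eqref{Om} becomes
\begin{equation}\label{factor}
f(S)\,\Phi(S)=\psi(S)\det M_S .
\end{equation}

We claim that $\Phi(S)$ is a polynomial. Each $f(S)\Theta$ has polynomial coefficients, and hence so has $\Theta$. Moreover $\Theta$ vanishes if one of its arguments is some $b_x$. So for $v_i\in V_{x_i}$,
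\[
\Theta(v_1,\dots,v_N)=\Phi(S)\prod_i\det(b_{x_i},v_i).
\]
Given an irreducible polynomial, we can choose standard basis vectors $v_i$ so that it does not divide the last product. It therefore does not divide the denominator of $\Phi(S)$, and the claim follows.

For a fixed $S_0$, $\Phi(S)$ is $\pm Z/f(S_0)$ times the Pfaffian of $A$ on the vectors $(b_x)_{x\in S_0}$, $(a_x)_{x\in S}$. So $\Phi$ is of Pfaffian type for all complex $M$ outside a hypersurface. By continuity it is of Pfaffian type for all complex $M$.

The polynomial $\det M_S$ is irreducible. By \eqref{factor}, $f(S)$ is a nonzero constant times $(\det M_S)^{k(S)}$ with $k(S)\in\{0,1\}$. The three terms of the Pl\"ucker relation for $f$ at $(R;1234)$ are nonzero and homogeneous in each row of $M$, so they have the same degrees. With $k_{ij}=k(Rij)$, their degrees in the rows $1,2,3,4$ are
\[
(k_{12},k_{12},k_{34},k_{34}),\qquad(k_{13},k_{24},k_{13},k_{24}),\qquad(k_{14},k_{23},k_{23},k_{14}).
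\]
Thus all six $k_{ij}$ agree. It follows that $k(S)$ is a constant $k$.

\medskip\noindent\emph{Step 5. The two values of $k$.}
Let $d$ be a function on the $N$-subsets of $X$ with nonzero complex values. The three products of minors of $M$ in a Pl\"ucker relation satisfy no other linear relation. Hence $d(S)\det M_S$ satisfies the relation at $(R;1234)$ identically in $M$ if and only if
\begin{equation}\label{star}
d(R12)d(R34)=d(R13)d(R24)=d(R14)d(R23).
\end{equation}

Suppose $k=0$. Then $f$ is constant in $M$, and $\Phi(S)=d(S)\det M_S$ with $d=\psi/f$. Condition \eqref{star} fails at every $(R;1234)$, since together with the relation for $f$ it would give $\Delta(R;1234)=0$. Fix an $(N-3)$-set $P$ and six further points $1,\dots,6$. Let the rows of $M$ in $P$ be the first $N-3$ unit vectors, let rows $1$ and $2$ be the next unit vector, and let rows $j=3,\dots,6$ be $(0,\dots,0,u_j)$ with $u_j\in\C^2$ generic. On these six points, with coordinate forms $\ell^1,\dots,\ell^6$,
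\[
\Phi(P,\cdot,\cdot,\cdot)=\ell^1\wedge\omega_1+\ell^2\wedge\omega_2,\qquad\omega_i(j,l)=d(Pijl)\det(u_j,u_l),\quad 3\le j,l\le6 .
\]
The form $\omega_1$ is nondegenerate on $\C^4$, because \eqref{star} fails at $(P1;3456)$. The displayed $3$-form is of Pfaffian type, so it has a linear factor $t_1\ell^1+t_2\ell^2+\ell'$ with $\ell'$ a form on $\C^4$. This gives $\ell'\wedge\omega_1=0$, hence $\ell'=0$, and then $t_1\omega_2=t_2\omega_1$. So $d(P1jl)/d(P2jl)$ does not depend on $j,l$. In particular
\[
d(P314)\,d(P325)=d(P315)\,d(P324).
\]
The same holds with the labels $2$ and $4$ exchanged. Together these give \eqref{star} at $(P3;1245)$, a contradiction.

Therefore $k=1$. Now $f(S)=d(S)\det M_S$, where $d$ satisfies \eqref{star} everywhere. For an $(N-1)$-set $P$ avoiding $x$ and $y$, the ratio $d(Px)/d(Py)$ is unchanged when one point of $P$ is replaced, so it does not depend on $P$. Choosing $P$ to avoid three given points shows that these ratios have the form $w_x/w_y$. Hence $d(S)$ is a constant multiple of $\prod_{x\in S}w_x$. By \eqref{factor}, $\psi(S)=d(S)\Phi(S)$. So $\psi|_X$ is a multiple of a pullback of $\Phi$, and it is of Pfaffian type.

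This holds for almost every $X\in E_1^n$. The test identities are analytic in $X$, so they hold on all of $(\Lambda^\circ)^n$. By Lemma \ref{density}, $\Psi_{\mu_s}$ is of Pfaffian type.

\medskip\noindent\emph{Step 6. Return to time $0$.}
For $g\in\cP\oplus C_c^\infty(\Lambda^\circ)$ put $P_sg(x)=\int p(s,y|x)g(y)dy$. Andr\'eief's identity applied to \eqref{KM} gives
\[
\Psi_{\mu_s}(g_1,\dots,g_N)=\Psi_\mu(P_sg_1,\dots,P_sg_N).
\]
So $\Psi_\mu$ is of Pfaffian type (decomposable in the determinantal case) on $\cP\oplus P_sC_c^\infty(\Lambda^\circ)$.

This subspace is dense in $\cD$. Indeed, a continuous functional on $\cS$ which annihilates $P_sC_c^\infty(\Lambda^\circ)$ is a tempered distribution $T$, supported in $\Lambda$, with $T(p_{s,y})=0$ for all $y\in\Lambda^\circ$. For BM the Fourier transform gives $T=0$. For BESQ$^{(\nu)}$, the Taylor coefficients of $y^{-\nu}e^{y/2s}T(p_{s,y})$ give $T(x^je^{-x/2s})=0$ for all $j\ge0$. So the Laplace transform of $T$ vanishes identically, and again $T=0$.

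Approximating a basis, we see that on each finite-dimensional subspace of $\cD$ the form $\Psi_\mu$ is a limit of forms of Pfaffian type (respectively, of decomposable forms). This proves (iii). \qed

\subsection{Proof of Theorem \ref{pair}}

We may assume $v(0)=0$. Put $g(u)=\phi(u)/u$. The density is $h\psi$ with $\psi\propto\prod_jw(x_j)\prod_{j<k}g(x_k-x_j)$. For $g=u$ or $g\propto\sinh au$, the last product is a determinant of Vandermonde type. For $g=\sgn u$ or $g\propto\tanh au$, it is proportional to $\Pf[g(x_k-x_j)]$, with a border of ones if $N$ is odd, by the identities of de Bruijn and Schur \cite{deB55,Sch11}. The weight $w$ can be absorbed into the entries, so (v) holds in all four cases. For $\sgn$ and $\tanh$, the same identities with four points show that $\Delta\ne0$ at distinct points where $w>0$. So in these two cases the process is not determinantal.

Conversely, assume (v), and let $E=\{w>0\}$. Fix $N-3$ of the variables at generic points of $E$. What remains is $\prod_{j\le3}\tilde w(x_j)\prod_{j<k\le3}g(x_k-x_j)$ with $\tilde w\ne0$ a.e.\ on $E$. This function has a measurable linear factor $\ell$, which is not a.e.\ zero on $E$. With $L=\ell/\tilde w$, the vanishing of the wedge product reads
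\begin{equation}\label{fe}
\sum_{j=1}^4\frac{L(x_j)}{\prod_{k\ne j}g(x_k-x_j)}=0\qquad\text{a.e. on }E^4 .
\end{equation}
(For constant $L$ this is Hirzebruch's functional equation from the theory of elliptic genera \cite{HBJ92}.) Solving for $L(x_4)$ with $x_1,x_2,x_3$ fixed shows that $L$ agrees a.e.\ on $E$ with a function that is analytic away from three points. Replace $L$ by this function. Choose an open interval $I$ which meets $E$ in positive measure and on which $L$ is analytic and nonzero. By analyticity, \eqref{fe} holds for all $x_1<\dots<x_4$ in $I$.

Take $(x_1,\dots,x_4)=(x,x+\delta,x+2\delta,x+4\delta)$ and let $\delta\to0$. The leading term gives
\[
-3^{1-\beta}+4^{1-\beta}+8^{1-\beta}-24^{1-\beta}=0 .
\]
By Descartes' rule of signs for exponential sums there are at most two real roots. They are $\beta=1$ and $\beta=2$.

Let $\beta=1$, and put $T_j=L(x_j)\exp\sum_{k\ne j}v(x_k-x_j)$. Then $T_1-T_2+T_3-T_4=0$, and by analyticity this holds on all of $I^4$. Exchanging $x_1$ and $x_2$ gives $T_1=T_2$. The logarithmic derivative in $x_3$ gives $v'(x_3-x_1)=v'(x_3-x_2)$. So $v'$ is constant, and $v=0$ because $v$ is even.

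Let $\beta=2$, and write $F=1/g=u^{-1}+cu+\cdots$. Equation \eqref{fe} says that the residues of $L(z)\prod_kF(z-x_k)$ at the four points $x_k$ add up to zero. Let three of the points tend to $x$, and let the fourth be $x-u$. For small $u\neq0$ we get
\[
2L(x-u)F(u)^3=L''(x)F(u)+2L'(x)F'(u)+L(x)\big(F''(u)+6cF(u)\big).
\]
If $L$ is constant, then $F''=2F^3-6cF$. If not, adding the equations for $u$ and $-u$ gives $L(x+u)-L(x-u)=2L'(x)(gg')(u)$. Comparing the second derivatives in $x$ and in $u$ then shows that $(gg')''$ is a constant multiple of $gg'$. In both cases integration, with $g(0)=0$ and $g'(0)=1$, yields
\[
g'^2=1+k_1g^2+k_2g^4
\]
with real constants $k_1,k_2$. By analyticity this holds on $\R$.

We have $g>0$ on $(0,\infty)$. If $g'(u_0)=0$ for some $u_0>0$, uniqueness for $g''=k_1g+2k_2g^3$ would give $g(2u_0)=g(0)=0$. So $g$ is increasing. If $g$ is unbounded, then $k_2=0$, since $k_2>0$ forces blow-up at a finite point and $k_2<0$ forces boundedness. Then $g=u$ or $g=a^{-1}\sinh au$. If $g$ tends to a finite limit $1/a$, this limit is not reached in finite time and must be a double root of the quartic. Then $g'=1-a^2g^2$, so $g=a^{-1}\tanh au$. \qed

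\subsection{Proof of Theorem \ref{one}}

Let $s_\lambda$ denote the Schur polynomials. We first show that a probability density
\begin{equation}\label{good}
h(\x)^2\,\big(s_{k}(\x)+c\big)\,P(\x)\prod_jw(x_j)
\end{equation}
has Pfaffian correlation functions if $P$ is a symmetric polynomial of degree at most $2$ and $w$ has all moments. The factor $h(s_k+c)$ is the determinant formed from the functions $1,x,\dots,x^{N-2}$ and $x^{N-1+k}+cx^{N-1}$. Since $P$ involves only partitions with at most two rows, $hP$ is a bordered Pfaffian with borders $1,x,\dots,x^{N-3}$. By Rains' theorem \cite[Theorem 1.1]{Rai00}, on any measure space a probability density $\det[f_j(x_k)]\Pf[\epsilon(x_j,x_k)]$ of an even number of points has Pfaffian correlation functions, provided the integrals $\iint f_j\epsilon f_k$ converge absolutely. To apply it, adjoin to $\Lambda$ one atom $*_a$ for each border $\ell_a$, put $\epsilon(x,*_a)=\ell_a(x)$ and $\epsilon(*_a,*_b)=0$, and add the indicators of the atoms to the $f_j$. Each atom is then occupied exactly once, and the points in $\Lambda$ have the density \eqref{good}.

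\medskip\noindent\emph{The case of BESQ$^{(\nu)}$.}
Started from $N\delta_0$, the process has at time $\sigma$ the density
\[
\pi_\sigma(\x)=C\sigma^{-N(N+\nu)}e^{-s_1(\x)/2\sigma}h(\x)^2\prod_jx_j^\nu .
\]
Take $\mu\propto s_1^3\pi_1$. The derivative $\partial_\sigma^j\pi_\sigma$ is $\pi_\sigma$ times a polynomial of degree exactly $j$ in $s_1$. So $\mu$ is a linear combination of these derivatives with $j\le3$ at $\sigma=1$, and the density at time $t$ is the same combination at $\sigma=1+t$. It equals $\pi_{1+t}$ times a real cubic in $s_1$. A real cubic has a real root, so this density has the form \eqref{good}.

\medskip\noindent\emph{The case of BM.}
Give the Hermitian matrices the norm $|H|^2=\tr H^2$, and let $\Pi$ be the orthogonal projection onto the multiples of the identity. For $0<\kappa<1$ put $T_1=1+N\Pi$, $T_2=1+\kappa N\Pi$ and $q_i(H)=\langle H,T_iH\rangle\ge0$. In terms of the eigenvalues,
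\[
q_1=2s_2,\qquad q_2=(1+\kappa)s_2-(1-\kappa)s_{11}.
\]
We have $T_1T_2=aT_1+bT_2$ with $a=(1+\kappa N)/(1-\kappa)$ and $b=-\kappa(N+1)/(1-\kappa)$. The quantity $8ab+\tr(T_1T_2)$ equals $N^2$ at $\kappa=0$ and tends to $-\infty$ as $\kappa\uparrow1$. Fix $\kappa\in(0,1)$ at which it vanishes.

Start Hermitian BM from the density proportional to $q_1q_2e^{-|H|^2/2}$, and let $\mu$ be the law of the initial eigenvalues. By Gaussian conditioning and homogeneity, the matrix density at time $t$ is proportional to $e^{-|H|^2/2(1+t)}\,\E[(q_1q_2)(H+\sqrt\tau G)]$, where $\tau=t(1+t)$ and $G$ is standard Gaussian. With $u_i=q_i(H)+\tau\tr T_i$, the expectation is
\[
u_1u_2+4\tau\langle H,T_1T_2H\rangle+2\tau^2\tr(T_1T_2)
=(u_1+4\tau b)(u_2+4\tau a)-2\tau^2\big(8ab+\tr(T_1T_2)\big).
\]
The last term is zero. So the eigenvalue density has the form \eqref{good} for every $t$.

\medskip\noindent\emph{Failure of {\rm(iii)}.}
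In the two cases the initial density is proportional to $h^2\prod_jw(x_j)$ times
\[
s_1^3=s_3+2s_{21}+s_{111},\qquad\tfrac12q_1q_2=(1+\kappa)(s_4+s_{22})+2\kappa s_{31}-(1-\kappa)s_{211},
\]
respectively, where $w$ is the Laguerre or Gaussian weight. The functionals $\vp\mapsto\int x^j\vp w$ are linearly independent. By Andr\'eief's identity, $s_\lambda$ contributes to $\Psi_\mu$ the wedge product of those with $j=\lambda_N,\lambda_{N-1}+1,\dots,\lambda_1+N-1$. The functionals with $j\le N-4$ occur in every term, and we remove them by fixing $N-3$ arguments. Writing $[ijk]$ for the wedge product with exponents $N-3+i$, $N-3+j$, $N-3+k$, we are left with nonzero multiples of
\[
[015]+2[024]+[123],\qquad(1+\kappa)\big([016]+[034]\big)+2\kappa[025]-(1-\kappa)[124].
\]
In each form, two different monomials share at most one index, so nothing cancels in the wedge product with a linear form. No index occurs in all the monomials. Hence neither form has a linear factor, and $\Psi_\mu$ is not of Pfaffian type. By Theorem \ref{main} the process is not Pfaffian. \qed

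\end{document}
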